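# LOWER BOUNDS FOR CONICAL ALGORITHMS THAT BISECT AT MIDPOINTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Conical branch and bound is one of the basic methods for the problem

$$\text{Minimize } f(x), \text{ s. t. } x\in D, \tag{1}$$

where $f:R^n\to R$ is concave and $D$ is compact and convex. The version of Tuy and Thai [1], which builds on Thoai and Tuy [2], has especially cheap steps. It splits a cone at the midpoint of a longest edge of its base, and it bounds $f$ on each cone by means of one supporting hyperplane of $D$. Tuy and Thai prove convergence without a rate, suggest a second cut to improve the bounds, and note that the method also solves linear programs.

We ask how much can be gained by choosing the edges and the cuts better. The initial cones are fixed in advance, edges are split at midpoints, and each cone receives at most $t$ cuts, with $t$ fixed. Everything else may be chosen with complete knowledge of the problem. We count the cones needed to certify the optimal value to within $\varepsilon$, as $\varepsilon\to0$ in a fixed dimension $n$.

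1. On a certain polytope, with a piecewise linear objective, every such method needs $\varepsilon^{-n+O(\sqrt{n\log n})}$ cones (Theorem 1). A standard choice of edges always succeeds with $O(\varepsilon^{-(n-1)})$ cones (Theorem 3). The best worst-case exponent is therefore $(1-o(1))n$ as $n\to\infty$.
2. If the cuts are constraints of the problem, as they are in [1] when the constraints are linear, then a certain linear program needs $\varepsilon^{-(1/2-o(1))n}$ cones (Theorem 2).

For comparison, Dudley [3] showed that $D$ lies in a polytope with $O(\varepsilon^{-(n-1)/2})$ facets at Hausdorff distance at most $\varepsilon$. Used together, that many cuts certify the optimal value to within $O(\varepsilon)$. In high dimension the scheme of [1] nearly squares this number, however it is tuned.

The closest lower bound known to us is that of Arya, da Fonseca and Mount [4], for approximating a convex body by a limited number of halfspaces in each cell of a quadtree. They use a randomly placed cylinder, and we borrow that idea. Their cells, however, are cubes from one fixed hierarchy, whereas a free choice of edges produces long thin cells adapted to the data [5]. Mirebeau and Cohen [6] proved that a greedy choice attains the optimal approximation estimate for strictly convex $C^2$ functions of two variables. Mirebeau [7, §9.3.1] showed that a class of greedy rules misses the optimal rate for the indicator function of a half-plane. We know of no earlier bound of the present strength that holds for all choices of edges.

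Our method is to show that there are too few simplices obtainable by bisection for any of them to fit a generic subspace well. It is modelled on the Borel–Cantelli arguments of metric Diophantine approximation, so the examples are not explicit. The results are strongest in high dimension: the exponent in Theorem 1 exceeds Dudley's for $n\ge128$. For linear programs we leave a gap between $(1/2-o(1))n$ and $n-1$.

## 2. DESCRIPTION OF THE METHODS AND RESULTS

Let $D$ be given by finitely many inequalities $g_i(x)\le0$, with $g_i$ finite and convex and $g_i(0)<0$. Let $f^*$ be the optimal value of (1). Fix an integer $t\ge1$ and an $n$-simplex $T$ with $0\in\operatorname{int}T$. Every cone $M$ below is generated by an $(n-1)$-simplex $S\subset\partial T$, called its *base*. The initial bases are the facets of $T$. Two operations are available.

*Bisection.* Choose any unsplit cone and any edge of its base. The two children are obtained by replacing one or the other endpoint of this edge with its midpoint.

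*Bounding.* For a cone $M$ choose at most $t$ closed halfspaces, each containing $D\cap M$. These are the *cuts* of $M$. Let $P(M)$ be the part of $M$ lying in all of them, and put

$$\alpha(M)=\inf\{f(x):x\in P(M)\}.$$

The bound $\mu(M)$ assigned to $M$ is at most the largest value of $\alpha$ on $M$ and its ancestors.

In [1] the cut is $\langle a,x-z\rangle\le0$, where $z\in M\cap\partial D$, $g_i(z)=0$ and $a\in\partial g_i(z)$. The second cut, in Remark 1 of [1], linearizes a violated constraint. If the $g_i$ are affine, both cuts are constraints of the problem.

A method *reaches accuracy* $\varepsilon$ when $\mu(M)\ge\bar f-\varepsilon$ for all unsplit cones, including deleted ones, where $\bar f\ge f^*$ is the best value found. The cones it has generated then contain an **$\varepsilon$-certificate**: a finite bisection tree below each initial cone, with cuts such that

$$\alpha(M)\ge f^*-\varepsilon\quad\text{for every leaf }M. \tag{2}$$

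It suffices to bound the size of certificates from below. Put $s=\log_2(8n)$.

**THEOREM 1.** *Let $n\ge7$, and let $T$ and $t$ be given. There are a polytope $D$ with $0\in\operatorname{int}D$ and a piecewise linear concave $f$ such that, for all sufficiently small $\varepsilon>0$, every $\varepsilon$-certificate has at least $\varepsilon^{-\beta}$ leaves, where*

$$\beta=\left(\sqrt{n-1}-\sqrt s\right)^2-2 .$$

**THEOREM 2.** *Let $T$ and integers $1\le t\le N\le n-1$ be given, and put $k=1+\lfloor\log_2(N/t)\rfloor$. There is a linear program with $n+N+1$ constraints, bounded feasible set $D$ and $0\in\operatorname{int}D$, with the following property. For every*

$$\beta<\frac{k(n-N+k)}{k+s}-N \tag{3}$$

*and all sufficiently small $\varepsilon>0$, every $\varepsilon$-certificate whose cuts are constraints of the program has at least $\varepsilon^{-\beta}$ leaves.*

For fixed $t$ and $N=\lfloor n/\log_2n\rfloor$ we have $k/s\to1$, so the right side of (3) is $(1/2-o(1))n$.

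Below, $C$ and $c$ denote positive constants that may change from line to line. They may depend on the problem and the fixed parameters, but not on $\varepsilon$, the simplex or the certificate.

The upper bound is routine and is included for comparison. It uses the edge rule of Maubach [8].

**THEOREM 3.** *The edges can be chosen so that, on every problem (1) with $D$ as above, the method with the bounding and selection rules of [1] reaches accuracy $\varepsilon$ in $O(\varepsilon^{-(n-1)})$ steps.*

**Proof.** Order the vertices of a base as $v^1,\dots,v^n$. For $n-1$ generations, bisect the edge joining the first and last of these vertices that are still present. In each resulting simplex, list the new vertices in order of creation, followed by the surviving old one. The consecutive differences are the vectors $\pm(v^{j+1}-v^j)/2$, each $j$ occurring once. Repeating this, we find that bases of depth $j(n-1)$ have diameter at most $C2^{-j}$.

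Let the base of $M$ have small diameter $h$. Write its cut as $\langle a,x\rangle\le1$ with $\langle a,z\rangle=1$. Since $0\in\operatorname{int}D$, we have $|a|\le C$. Hence the hyperplane meets every edge of $M$ within $Ch$ of $z$. As $f$ is Lipschitz on bounded sets,

$$\mu(M)\ge\min\{f(0),f(z)-Ch\}\ge\bar f-Ch,$$

where $0$ and $z$ count among the feasible points found. The cone of least bound is always selected. So until accuracy $\varepsilon$ is reached, only cones of depth at most $(n-1)\log_2(C/\varepsilon)$ are split. ∎

## 3. DYADIC SIMPLICES NEAR A GENERIC SUBSPACE

After a linear change of variables, one facet of $T$ is

$$\Delta=\{x\ge0:\langle e,x\rangle=1\},\qquad e=(1,\dots,1).$$

We shall count only the leaves below $\Delta$. Call a simplex *dyadic* if it can be obtained from $\Delta$ by bisections. Normalize volume so that $\operatorname{vol}\Delta=1$. A dyadic simplex of depth $j$ then has volume $2^{-j}$.

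**LEMMA 1.** *There are at most $C(8n)^j$ dyadic simplices of depth $j$. Hence*

$$\sum_{S\text{ dyadic}}(\operatorname{vol}S)^\sigma<\infty\quad\text{for every }\sigma>s. \tag{4}$$

**Proof.** We use the normal form of Cartier and Foata [9]. Number the vertices. The *move* $(a,b)$ replaces vertex $a$ by the midpoint of vertices $a$ and $b$. Moves with no common index commute.

In a sequence of $j$ moves, give a move height $1$ if it shares no index with an earlier move. Otherwise its height is one more than the largest height of an earlier move with which it shares an index. Moves of equal height have no common index, and performing the moves in order of height gives the same simplex.

Each move of height $h+1$ shares an index with a move of height $h$. Choose one such index as its *anchor*. To encode the simplex, first record the set of moves of height $1$, for which there are at most $C$ possibilities. Then go through the moves by height, breaking ties by first index. For each of the two indices of a move, record whether it anchors a move of the next height. If it does, record that move, for which there are $2(n-1)$ possibilities. This determines all the moves and their heights, and there are at most $C4^j(2n)^j$ codes. ∎

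Fix integers $1\le k\le N\le n-1$ and put

$$\gamma_0=\frac{k(n-N+k)}{k+s}.$$

For an $N\times n$ matrix $A$, a simplex $S=[v^1,\dots,v^n]\subset\Delta$ and an orthogonal projection $\Pi$ of rank $k$ in $R^N$, define

$$\Phi(S,\Pi,\varepsilon)=\operatorname{vol}S\cdot\prod_{j=1}^n\left(1+\frac{|\Pi Av^j|}{\varepsilon}\right)^{-1}.$$

**LEMMA 2.** *Almost every $A$ has the following property. For each $\gamma<\gamma_0$ there is a constant $C$ such that $\Phi(S,\Pi,\varepsilon)\le C\varepsilon^\gamma$ for all dyadic $S$, all $\Pi$ and all $\varepsilon\in(0,1]$.*

**Proof.** It suffices to treat a fixed rational $\gamma\in(0,\gamma_0)$. Choose $p>k+s$ with $\gamma p<k(n-N+k)$, and let $A$ have independent standard normal entries.

Let $V$ be the matrix with columns $v^j$, so that $|\det V|=\operatorname{vol}S$. In an orthonormal basis of the range of $\Pi$, the matrix $\Pi A$ is a standard normal $k\times n$ matrix, whose density is at most $1$. Thus $\Pi AV$ has density at most $(\operatorname{vol}S)^{-k}$. Since $p>k$,

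$$E\,\Phi^p\le(\operatorname{vol}S)^{p-k}\left(\int_{R^k}(1+|y|/\varepsilon)^{-p}dy\right)^n=C(\operatorname{vol}S)^{p-k}\varepsilon^{kn}.$$

The projections of rank $k$ form a compact smooth manifold of dimension $k(N-k)$. So they have an $\varepsilon$-net $\mathcal N_\varepsilon$, in operator norm, with at most $C\varepsilon^{-k(N-k)}$ elements. Let $\varepsilon$ run over $1,\frac12,\frac14,\dots$. By (4),

$$E\sum_\varepsilon\sum_{\Pi\in\mathcal N_\varepsilon}\sum_S\left(\varepsilon^{-\gamma}\Phi(S,\Pi,\varepsilon)\right)^p\le C\sum_\varepsilon\varepsilon^{k(n-N+k)-\gamma p}<\infty .$$

Hence the terms of the triple sum are almost surely bounded.

For arbitrary $\varepsilon$ and $\Pi$, take $\varepsilon'=2^{-i}\in[\varepsilon,2\varepsilon)$ and $\Pi'\in\mathcal N_{\varepsilon'}$ within $\varepsilon'$ of $\Pi$. For $v\in\Delta$,

$$1+|\Pi'Av|/\varepsilon'\le1+|Av|+|\Pi Av|/\varepsilon\le C(1+|\Pi Av|/\varepsilon).$$

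Therefore $\Phi(S,\Pi,\varepsilon)\le C\Phi(S,\Pi',\varepsilon')\le C\varepsilon^\gamma$. ∎

The matrices of rank $N$ whose kernel meets the relative interior of $\Delta$ form a nonempty open set. **Fix $A$ in this set with the property of Lemma 2**, and fix $\gamma<\gamma_0$. The map $x\mapsto(\langle e,x\rangle,Ax)$ is onto $R^{N+1}$. Consequently, for all sufficiently small $|u|$ and $\rho>0$,

$$c\rho^N\le\operatorname{vol}\{x\in\Delta:|Ax-u|\le\rho\}\le C\rho^N. \tag{5}$$

Fix a constant $R\ge1$. For small $\varepsilon$ put

$$y(x)=Ax/\varepsilon,\qquad\delta=\frac1{\log^2(1/\varepsilon)},\qquad\nu(S)=\operatorname{vol}\{x\in S:|y(x)|\le R\},$$

$$K_S=\{q\in R^N:|q|\le1,\ \langle q,y(x)\rangle\ge-1\text{ for all }x\in S\}.$$

The set $K_S$ records the directions in which $S$ lies almost on one side of $\ker A$. It can only grow when we pass to a child.

Given a bisection tree with root $\Delta$, attach a list of vectors to each node $S$ as follows. Start with the list of its parent, or with the empty list at the root. As long as some $q\in K_S$ is at distance greater than $\delta$ from the span of the list, append such a $q$. Let $W_S$ be the final span and put $r(S)=\dim W_S$. Then $W_S$ contains the parent's subspace, the list lies in $K_S$, and every point of $K_S$ is within $\delta$ of $W_S$.

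**LEMMA 3.** (a) *If $r(S)\ge k$, then $\nu(S)\le C\delta^{-kn}\varepsilon^\gamma$.*

(b) *If $\nu(S)>0$, then every $w\in W_S^\perp$ with $|w|\le1/\delta$ is within distance $R+1$ of $y(S)$.*

**Proof.** (a) Let $q_1,\dots,q_k$ begin the list, and let $\Pi$ project onto their span. These vectors have length at most $1$ and span a parallelepiped of volume at least $\delta^k$. Hence

$$|\Pi u|\le C\delta^{-k}\max_i|\langle q_i,u\rangle|\qquad(u\in R^N).$$

Let $x=\sum\lambda_jv^j\in S$ satisfy $|y(x)|\le R$. For each $i$, the numbers $\lambda_j(1+\langle q_i,y(v^j)\rangle)$ are nonnegative and have sum at most $1+R$. So $\lambda_j|\langle q_i,y(v^j)\rangle|\le R+2$, and

$$\lambda_j\le\tau_j:=C\delta^{-k}\left(1+|\Pi y(v^j)|\right)^{-1}\qquad(j=1,\dots,n). \tag{6}$$

Some $\lambda_l$ is at least $1/n$. The part of $S$ where $\lambda_l\ge1/n$ and (6) holds is empty unless $\tau_l\ge1/n$. In that case its relative volume is at most $(n-1)!\prod_{j\ne l}\tau_j\le n!\prod_j\tau_j$. Summing over $l$ gives $\nu(S)\le C\delta^{-kn}\Phi(S,\Pi,\varepsilon)$, and Lemma 2 applies.

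(b) Suppose $w$ is at distance $\rho>0$ from $y(S)$. There is a unit vector $q$ with

$$m:=\min_{x\in S}\langle q,y(x)\rangle=\langle q,w\rangle+\rho .$$

Since $\nu(S)>0$, we have $m\le R$. Put $\kappa=\max\{1,-m\}$. Then $q/\kappa\in K_S$, so $|\langle q,w\rangle|\le\kappa\delta|w|\le\kappa$. Thus $\rho\le m+\kappa=\max\{m+1,0\}\le R+1$. ∎

## 4. CASE WHERE THE CUTS ARE ARBITRARY

**Proof of Theorem 1.** We may assume $t\ge2$. Put $d=n-1$, which exceeds $s$ because $n\ge7$. Take

$$k=\lceil\sqrt{ds}-s\rceil,\qquad N=k+1,\qquad R=1 .$$

Then $k\ge1$ and $N<d/4+2\le d$. Since $\sqrt{ds}\le k+s<\sqrt{ds}+1$,

$$\gamma_0-N=d-\frac{ds}{k+s}-(k+s)+s-1>(\sqrt d-\sqrt s)^2-2=\beta .$$

Choose $\gamma$ with $\beta+N<\gamma<\gamma_0$.

Choose $\kappa$ with $\cos(\pi/t)<\kappa<1$, and a polyhedral norm on $R^N$ with $\kappa|u|\le\|u\|\le|u|$. Define

$$\varphi(x)=\langle e,x\rangle+\|Ax\|,\qquad f=-\varphi,\qquad D=\{x:\varphi(x)\le1,\ x_j\ge-1\text{ for all }j\}.$$

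Then $D$ is a polytope with $0$ in its interior, and $f^*=-1$.

Let $M$ be a leaf of an $\varepsilon$-certificate, with base $S\subset\Delta$, and let $H$ be one of its cuts. We claim that some $p$ with $|p|\le1$ satisfies

$$\langle e,x\rangle+\langle p,Ax\rangle\ge1\quad\text{on }M\setminus H. \tag{7}$$

We may suppose that $M\setminus H$ is nonempty. It is convex, and it is disjoint from $G=\{\varphi\le1\}$ because $G\cap M=D\cap M$. Since $0\in\operatorname{int}G$, there is a vector $a$ with $\langle a,x\rangle\le1$ on $G$ and $\langle a,x\rangle\ge1$ on $M\setminus H$.

The set $G$ is the preimage of $\{(\tau,u):\tau+\|u\|\le1\}$ under the surjection $x\mapsto(\langle e,x\rangle,Ax)$. It follows that $a=\theta e+A^Tp'$, where $\theta\le1$ and $\langle p',u\rangle\le\theta\|u\|$ for all $u$. As $a\ne0$, we have $\theta>0$, and $p=p'/\theta$ proves the claim.

Let $p_1,\dots,p_t$ be the vectors obtained from the cuts, with zeros added if there are fewer than $t$. By (7) and (2), every $x\in M$ with $\langle e,x\rangle+\max_i\langle p_i,Ax\rangle<1$ lies in $P(M)$ and satisfies $\varphi(x)\le1+\varepsilon$. By homogeneity,

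$$1+\|Ax\|\le(1+\varepsilon)\left(1+\max_i\langle p_i,Ax\rangle\right)\qquad(x\in S).$$

Since $Ax$ is bounded on $\Delta$, this gives

$$\|u\|\le\max_i\langle p_i,u\rangle+C\qquad(u\in y(S)). \tag{8}$$

Suppose $\nu(S)>0$ and $r(S)<k$. Then $W_S^\perp$ contains a plane. The projections of the $p_i$ on this plane leave an angular gap of at least $2\pi/t$. So the plane contains a vector $w$ with $|w|=1/\delta$ and $\langle p_i,w\rangle\le\cos(\pi/t)/\delta$ for all $i$. By Lemma 3(b), some $u\in y(S)$ has $|u-w|\le2$. Now (8) yields

$$\kappa/\delta-2\le\cos(\pi/t)/\delta+2+C,$$

which is false for small $\varepsilon$.

Thus every leaf has $\nu(S)=0$ or $r(S)\ge k$, and so $\nu(S)\le C\delta^{-kn}\varepsilon^\gamma$ by Lemma 3(a). The leaves cover $\Delta$, and $\nu(\Delta)\ge c\varepsilon^N$ by (5). Their number is therefore at least $c\delta^{kn}\varepsilon^{N-\gamma}$, which exceeds $\varepsilon^{-\beta}$ for small $\varepsilon$. ∎

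**Remark 1.** The proof also limits adaptive approximation of the kind studied in [5, 6]. Suppose an affine function approximates $\varphi$ to within $\varepsilon\le1/4$ on $S\subset\Delta$. Lower it by $\varepsilon$ and extend it to a linear function $\ell$. Then $(1-2\varepsilon)\varphi\le\ell\le\varphi$ on $M$, so the cut $\ell\le1$ gives $\alpha(M)\ge-1-4\varepsilon$. Hence uniform piecewise affine approximation of the convex piecewise linear function $\varphi$ on $\Delta$ requires $c\varepsilon^{-\beta}$ simplices under every midpoint bisection rule.

**Remark 2.** The proof of Theorem 1 uses midpoints only through (4). Suppose instead that a base may be subdivided radially from the barycentre of any of its faces. Then (4) holds whenever $\sum_{j=2}^n\binom nj j^{1-s}<1$. For $s=1+3n/\log_2n$, the terms with $j\ge\sqrt n$ contribute at most $2^{-n/2}$, and the others at most $n^{\sqrt n+1}2^{-3n/\log_2n}$. So this $s$ is admissible for large $n$, and the exponent is still $(1-o(1))n$.

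## 5. CASE WHERE THE PROBLEM IS A LINEAR PROGRAM

Take $N$ and $k$ as in Theorem 2, and note that $k\le N$. Let $b_0,\dots,b_N$ be the vertices of a regular simplex inscribed in the unit sphere of $R^N$. Their sum is zero, and any $N$ of them are linearly independent. The program is

$$\text{Minimize }-\langle e,x\rangle,\ \text{ s. t. }\ \langle e,x\rangle+\langle b_i,Ax\rangle\le1\ \ (0\le i\le N),\quad -x_j\le1\ \ (1\le j\le n). \tag{9}$$

Averaging the first $N+1$ constraints gives $\langle e,x\rangle\le1$. Hence the feasible set is bounded, and $f^*=-1$ is attained on $\Delta\cap\ker A$.

Consider a leaf with base $S\subset\Delta$. The constraints $-x_j\le1$ remove nothing from its cone. Let $I$ index its other cuts, so that $1\le|I|\le t$. By (2) and homogeneity, $1\le(1+\varepsilon)(1+\max_{i\in I}\langle b_i,Ax\rangle)$ on $S$. Therefore

$$\max_{i\in I}\langle b_i,y(x)\rangle\ge-1\qquad(x\in S). \tag{10}$$

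Unlike (8), this does not force $r(S)$ to be large at each leaf, and we must use the whole tree. The idea is that each new dimension of $W_S$ can at best halve the number of constraints still needed.

For $I\subset\{0,\dots,N\}$ put

$$Z_I=\{u\in R^N:\langle b_i,u\rangle\le-2\text{ for all }i\in I\},\qquad Z_\emptyset=R^N.$$

For real $\sigma>0$, call a compact convex set *$\sigma$-hard* if it meets every $Z_I$ with $|I|\le\sigma$. Fix $R_0$ so large that the ball $B=\{|u|\le R_0\}$ is $N$-hard, and take $R=R_0+1$ in Section 3.

**LEMMA 4.** *Let $Q$ be $\sigma$-hard, and let $\pi_i:R^N\to R^{r_i}$ be linear, with $r_i\ge0$ for $i=1,2$. There is a point $u\in Q$ such that $Q\cap\pi_i^{-1}(\pi_iu)$ is $\sigma2^{-r_i}$-hard for both $i$.*

**Proof.** Let $\mathcal F_i$ be the family of compact convex sets $\pi_i(Q\cap Z_I)$ with $|I|\le\sigma2^{-r_i}$. Any $r_i+1$ of them have a common point, because $(r_i+1)2^{-r_i}\le1$. By Helly's theorem their intersection $X_i$ is nonempty. It suffices to find $u\in Q$ with $\pi_1u\in X_1$ and $\pi_2u\in X_2$.

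If there is none, separate $X_1\times X_2$ strictly from $(\pi_1,\pi_2)(Q)$. This gives vectors $a_i$ and numbers $\theta_i>\max_{X_i}\langle a_i,\cdot\rangle$ such that

$$\langle a_1,\pi_1u\rangle+\langle a_2,\pi_2u\rangle\ge\theta_1+\theta_2\qquad(u\in Q). \tag{11}$$

The family $\mathcal F_i$ together with the set $\{\langle a_i,\cdot\rangle\ge\theta_i\}$ has empty intersection. By Helly's theorem again, there are at most $r_i$ members of $\mathcal F_i$ on whose intersection $\langle a_i,\cdot\rangle<\theta_i$. (If $a_i=0$, no member is needed.) Let $I$ be the union of the index sets of these members, for both $i$. Then

$$|I|\le\sigma\left(r_12^{-r_1}+r_22^{-r_2}\right)\le\sigma .$$

So $Q\cap Z_I$ contains a point, and this point violates (11). ∎

Let $\psi(u)=\max\{0,1-|u|\}$. For $u\in B$ put

$$F_S(u)=\int_S\psi(y(x)-u)\,dx .$$

Then $0\le F_S(u)\le\nu(S)$, and $F_S=F_{S_1}+F_{S_2}$ if $S$ has children $S_1,S_2$.

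**LEMMA 5.** *If $u,u'\in B$ and $u'-u\in W_S^\perp$, then $F_S(u)\le F_S(u')+C\delta\,\nu(S)$.*

**Proof.** We may assume $\nu(S)>0$. Put $\eta=2R_0\delta$, which is less than $1$ for small $\varepsilon$, and $w=(u'-u)/\eta$. By Lemma 3(b) there is $x'\in S$ with $|y(x')-w|\le R+1$.

The map $h(x)=(1-\eta)x+\eta x'$ sends $S$ into itself and has Jacobian $(1-\eta)^{n-1}$. Moreover,

$$y(h(x))-u'=y(x)-u+\eta\,\bigl(y(x')-w-y(x)\bigr).$$

When $|y(x)|\le R$, the last term has length at most $\eta(2R+1)$. Since $\psi$ is $1$-Lipschitz, integration over these $x$ gives

$$F_S(u')\ge(1-\eta)^{n-1}\bigl(F_S(u)-\eta(2R+1)\nu(S)\bigr)\ge F_S(u)-C\delta\,\nu(S).\qquad∎$$

**Proof of Theorem 2.** Choose $\gamma$ with $\beta+N<\gamma<\gamma_0$. Let the tree below $\Delta$ have $J$ leaves. Since $\beta<n$, we may assume $J\le\varepsilon^{-n}$. For each node define

$$E_S=\{u\in B:\ B\cap(u+W_S^\perp)\text{ is }N2^{-r(S)}\text{-hard}\},\qquad\omega(S)=\sup_{u\in E_S}F_S(u).$$

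The set $E_S$ is nonempty, by Lemma 4 with $Q=B$ and both maps equal to the projection on $W_S$. By (5),

$$\omega(\Delta)\ge c\varepsilon^N. \tag{12}$$

Let $S$ have children $S_1,S_2$, and let $u\in E_S$. Apply Lemma 4 to $Q=B\cap(u+W_S^\perp)$ and to the projections on $W_{S_i}\cap W_S^\perp$, whose ranks are $r(S_i)-r(S)$. We obtain a point $u'\in Q\cap E_{S_1}\cap E_{S_2}$. By Lemma 5,

$$F_S(u)\le F_{S_1}(u')+F_{S_2}(u')+C\delta\,\nu(S).$$

Taking the supremum over $u$ gives

$$\omega(S)\le\omega(S_1)+\omega(S_2)+C\delta\,\nu(S). \tag{13}$$

For a leaf $S$ there are two cases.

1. If $r(S)\ge k$, then $\omega(S)\le\nu(S)\le C\delta^{-kn}\varepsilon^\gamma$ by Lemma 3(a).
2. If $r(S)<k$, then $N2^{-r(S)}\ge t$. So for each $u\in E_S$, the set $B\cap(u+W_S^\perp)$ contains a point $u'\in Z_I$, with $I$ as in (10). By (10), $|y(x)-u'|\ge1$ on $S$, and hence $F_S(u')=0$. Lemma 5 gives $\omega(S)\le C\delta\,\nu(S)$.

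Adding (13) over the tree and using (12), we get

$$c\varepsilon^N\le CJ\delta^{-kn}\varepsilon^\gamma+C\delta\sum_S\nu(S), \tag{14}$$

where the sum runs over all nodes. The nodes of any one depth contribute at most $\nu(\Delta)\le C\varepsilon^N$. Those of depth greater than $2n\log_2(1/\varepsilon)$ have volume at most $\varepsilon^{2n}$ each, so together they contribute at most $2J\varepsilon^{2n}\le2\varepsilon^n$.

The last term of (14) is therefore at most $C\varepsilon^N/\log(1/\varepsilon)$. For small $\varepsilon$ it follows that $J\ge c\delta^{kn}\varepsilon^{N-\gamma}\ge\varepsilon^{-\beta}$. ∎

**Remark 3.** Program (9) has a whole face of optimal points. This can be avoided if the program may depend on $\varepsilon$. Change each coefficient of the objective and of the left sides by at most $\varepsilon$. The optimal value remains at least $-1-C\varepsilon$, and each linear function changes by at most $\varepsilon$ on $\Delta$. The leaves of an $\varepsilon$-certificate then satisfy (10) with $C\varepsilon$ in place of $\varepsilon$, which is all the proof needs.

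Uniqueness and nondegeneracy of the optimum follow from the nonvanishing of a fixed nonzero polynomial in the coefficients. This can be arranged on a grid of mesh $c\varepsilon$. So, in the coordinates of Section 3, $c\varepsilon^{-\beta}$ cones are needed even for a program with a unique nondegenerate optimum and $\log_2(1/\varepsilon)+O(1)$ binary digits per coefficient.

**Remark 4.** Some restriction on the splitting point is essential in Theorems 1 and 2. If $D$ is a polytope, there are finitely many hyperplanes through $0$ such that, on any cone crossed by none of them, $D$ is described by a single constraint. As in the finite method of Ban [10], split an edge exactly where it crosses one of these hyperplanes. Both children then have fewer vertices off that hyperplane, so each hyperplane is disposed of in at most $n-1$ generations. With free splitting points, both of our examples therefore have finite certificates with $t=1$ and $\varepsilon=0$.
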